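\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\ours}{IBET}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\operatorname{sg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identity-Informed Value Estimation:\\ The Sample Complexity of Multi-Turn LLM Routing from Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-turn LLM router acts on a transcript that records what was said, but not which model said it. We ask how many logged conversations are needed to learn a near-optimal router when the value class is correctly specified and the logs cover every router with coefficient $C$. The answer depends on the \emph{crossing number} $J$, the number of times two candidate value functions can swap order along one conversation. For a fixed pool of at least three models, horizon $H$, constant accuracy and a wide range of $C$, the minimax sample size is $C^{\Theta(\min\{J,\log H\})}$, up to a factor polynomial in $H$. For bounded $J$, our estimator \ours{} (Identity-informed Bellman Error Tests) is polynomial in $H$, $C$ and $1/\varepsilon$. It needs no Bellman completeness, density-ratio class, response likelihoods or new calls. Its training signal is the identity of the models used on earlier turns. Replaying single transitions without those identities can require $\Omega(2^H)$ samples on problems that \ours{} solves with polynomially many. For unrestricted $J$ the sample size is $H^{\Theta(\log C)}$, even when the exact pre-call and response-informed values are known up to one bit.
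\end{abstract}

\section{Introduction}

An agent that can call several language models must choose one at every turn. Fresh episodes are expensive, so such routers are often trained on logs \citep{mtrouter,rivet}. RIVET \citep{rivet} treats this as off-policy value learning. It fits a pre-call value together with a value that also sees the response. It shows that, for a fixed regression target and under local conditions, the second head lowers an asymptotic variance. This leaves open the question behind the approach: \textbf{can a good router be learned from a modest log at all, even when the value estimators are correctly specified?}

General theory does not settle it. \textbf{Importance sampling pays for the whole route}, a factor $K^H$ with $K$ models and $H$ turns. \textbf{Bellman regression needs more than correct specification}, usually closure of the value class under Bellman updates. \textbf{Known exponential lower bounds concern general Markov decision processes}, whereas routing has special structure. Its state is the entire transcript, and the environment is \emph{identity-blind}: a model affects the future only through its response \citep[Assumption A.2]{rivet}.

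We determine the sample complexity in this model. Earlier model identities are irrelevant for acting, yet they turn out to be essential for learning. Coverage limits how strongly those identities can correlate with the rest of a transcript. \ours{} tests whether a candidate value function claims more correlation than coverage allows. A wrong candidate can evade this test only by crossing the true value, and each crossing can hide its error by a further power of $C$.

We make three contributions, stated here for fixed $K$.
\begin{itemize}
\item \textbf{Polynomial learning from correct specification and coverage.} For a value class $\F$ with crossing number $J$, \ours{} finds an $\varepsilon$-optimal router from $H^6C^{O(J+1)}\varepsilon^{-2}\log|\F|$ logged trajectories (Theorem~\ref{thm:upper}). A truncated importance weight needs $H^{O(\log(C/\varepsilon))}\log|\F|$ trajectories for every $J$ (Theorem~\ref{thm:trunc}).
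\item \textbf{A matching lower bound.} Every learner needs $C^{\Omega(\min\{J,\log H\})}$ trajectories, already for two candidate value functions and constant $\varepsilon$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}, which gives the range of parameters).
\item \textbf{An exponential gain from earlier identities.} With $J=0$ and $C$ polynomial in $H$, learning from separate transitions needs $\Omega(2^H)$ samples, although each transition contains the full preceding transcript (Theorem~\ref{thm:replay}).
\end{itemize}

\section{Related Work}

\paragraph{LLM routing.}
MTRouter regresses outcomes on logged histories \citep{mtrouter}, and DialRouter imitates tree search \citep{dialrouter}. RIVET learns turn-level values from replay, using a state that omits earlier model identities \citep{rivet}. We take our model from RIVET. Its analysis concerns local regression error, while ours concerns the return of the learned router.

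\paragraph{Offline RL with realizability.}
Coverage and Bellman completeness give polynomial sample complexity \citep{chenjiang}. \citet{bvft} remove completeness under a one-step coverage condition. On transcripts their coefficient is at least the reciprocal probability of a single transcript prefix. Ordinary coverage and realizability do not suffice in general \citep{foster}. \citet{jia} prove an exponential lower bound for policy evaluation from trajectories, and show that trajectories are no better than separate transitions in the worst case. Trajectories do suffice when the values of \emph{all} policies are linear \citep{tkachuk}. \citet{liu} give lower bounds under partial coverage. Our lower bounds concern policy optimization and hold although entire state paths are covered. They use the device, from \citet{foster} and \citet{jia}, of hiding latent states that have equal values.

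\paragraph{Weighted Bellman errors.}
Our minimax objective has the form used by \citet{mabo}, who assume a class representing density ratios. Its pairwise comparisons follow \citet{bvft}. Q-MMR builds weights by moment matching under realizability, with a bound that depends on the size of the weights obtained \citep{qmmr}. The posterior of an action given its consequences underlies hindsight credit assignment and conditional importance sampling \citep{hca,cis}. \ours{} uses that posterior only in its analysis, and \textbf{its weights are explicit functions of two candidate values and the logged route}. The estimator in Theorem~\ref{thm:trunc} is a known low-order expansion \citep{taylor,snipe}. Our observation there is that coverage alone controls its bias.

\section{Problem Formulation}

There are $K\ge2$ models and $H$ turns. The first state $s_1$ is a random task. At turn $t$ a router picks $m_t\in[K]$, the call returns $o_t\sim p_{m_t}(\cdot\mid s_t)$, and
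\[
s_{t+1}=(s_t,o_t).
\]
Here $o_t$ comprises the response and the environment's feedback. Tasks and responses lie in countable sets, and the laws $p_m$ are unknown. The law of the reward $r_t$ depends on $(s_t,m_t,o_t)$, and $\sum_t|r_t|\le1$. After rescaling, this allows a final outcome, model-dependent costs and discounting. Short episodes are padded.

Write $V(\pi)$ for the expected total reward of a router, and $Q^\star,V^\star$ for the optimal values. A router is \emph{$\varepsilon$-optimal} if its return is within $\varepsilon$ of the best possible. The log contains $n$ independent trajectories $(s_t,m_t,o_t,r_t)_{t\le H}$ of the uniformly random router $\mu$. Expectations are under $\mu$ unless marked otherwise. A transcript is \emph{reachable} if it has positive probability under $\mu$.

\begin{assumption}[Coverage]\label{as:cov}
For some $C\ge2$, every router $\pi$ and transcript $s$ satisfy $\Prob_\pi(s_{H+1}=s)\le C\,\Prob_\mu(s_{H+1}=s)$.
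\end{assumption}

This is the standard all-policy concentrability condition on states. It constrains transcripts only. The likelihood ratio of the \emph{route} can still be $K^H$.

\begin{assumption}[Correct specification]\label{as:real}
The learner has a finite class $\F$ of functions $f(s,m)\in[-1,1]$, one of which equals $Q^\star$ on reachable transcripts.
\end{assumption}

Let $\pi_f$ be the greedy router of $f$, and let $V_f(s)=\max_mf(s,m)$, with $V_f(s_{H+1})=0$. The response-informed value associated with $f$ is the expected immediate reward plus $V_f(s_t,o_t)$.

\begin{definition}[Crossing number]
The class $\F$ has crossing number at most $J$ if, for all $f,f'\in\F$ and every reachable transcript, the sequence $V_f(s_t)-V_{f'}(s_t)$, $t=1,\dots,H$, changes sign at most $J$ times, ignoring zeros.
\end{definition}

For example, $J=0$ if the candidates share a value model that is monotone in a task-difficulty score and differ only in how they score tasks. If the values are polynomials of degree $j$ in a common nondecreasing progress statistic, with task-dependent coefficients, then $J\le j$. The learner is given $C$ and $J$.

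\section{Method: \ours{}}

\ours{} compares candidates in pairs and reweights their Bellman errors using the logged route. Deployment uses the greedy pre-call router and needs no earlier identities. All proofs are in Appendix~\ref{app}.

\subsection{What a transcript reveals about its route}

Define
\[
w_t(m)=\frac{p_m(o_t\mid s_t)}{K^{-1}\sum_{m'}p_{m'}(o_t\mid s_t)},\qquad B=K\ln C .
\]

\begin{proposition}[Bounded attribution]\label{prop:attr}
Given $s_{t+1}$, the identities $m_1,\dots,m_t$ are independent, and $m_j=m$ with probability $w_j(m)/K$. Under Assumption~\ref{as:cov}, every reachable transcript satisfies
\[
\sum_{t}\max_m\,(w_t(m)-1)\le B,\qquad \sum_t\max_m|w_t(m)-1|\le KB .
\]
\end{proposition}

\paragraph{Interpretation.}
The total evidence about the route is $O(\log C)$, however long the conversation is. The learner does not know which turns carry that evidence.

\subsection{Identity-informed Bellman tests}\label{sec:tests}

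A \emph{test} is a sequence $(Z_t)$ in which $Z_t$ is a known bounded function of $(s_t,m_1,\dots,m_t)$. Let
\[
\Delta_t(f)=f(s_t,m_t)-r_t-V_f(s_{t+1}).
\]
Every test satisfies $\E[Z_t\Delta_t(Q^\star)]=0$. Fix an ordered pair $f,f'\in\F$ and put
\[
g=f-f',\qquad G_t=V_f(s_t)-V_{f'}(s_t),\qquad D_t=\Delta_t(f)-\Delta_t(f')=g(s_t,m_t)-G_{t+1}.
\]

\paragraph{One segment.}
Let $\sigma\le H+1$ be a stopping time of the transcript. If $G_\sigma=0$, the segment is empty and ends at $\tau=\sigma$. Otherwise let $\varsigma$ be the sign of $G_\sigma$. While $\varsigma G_t>0$, let $\pi_t$ maximize $\varsigma g(s_t,\cdot)$, and call the maximum $M_t$. Then $M_t\ge|G_t|>0$. Set
\begin{gather*}
\beta_t=1-\frac1{KM_t}\sum_m\varsigma g(s_t,m)\ge0,\qquad b_t=\min\{1,\beta_t\},\qquad \xi_t=K\one\{m_t=\pi_t\}-1,\\
\lambda_t=\frac{|G_t|\,(1+b_t\xi_t)}{M_t\,(1-b_t+b_t^2)},\qquad h_t=\frac{|G_t|}{M_t\max\{1,\beta_t\}}.
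\end{gather*}
Starting from $\Lambda_\sigma=X_\sigma=1$ and $A_\sigma=0$, iterate
\begin{equation}\label{eq:rec}
\Lambda_{t+1}=\lambda_t\Lambda_t,\qquad X_{t+1}=\lambda_tX_t+\Lambda_t(h_t\xi_t-b_t\lambda_t),\qquad A_{t+1}=A_t+b_t .
\end{equation}
The segment ends at the first time $\tau$ with $\varsigma G_\tau\le0$ or $A_\tau\ge B+1$. Since $G_{H+1}=0$, we have $\tau\le H+1$. The test of the segment is $Z^{[\sigma]}_t=\varsigma X_{t+1}\one\{\sigma\le t<\tau\}$.

\paragraph{Chaining segments.}
Let $R=C^{4K^2}$. For a turn $j$, put $\sigma_0=j$. If the segment from $\sigma_i$ ends at a time $\tau$ with $G_\tau G_{\sigma_i}<0$, put $\sigma_{i+1}=\tau$. Otherwise put $\sigma_{i+1}=H+1$. Define
\[
Z^{(j)}=\sum_{i=0}^{J}R^iZ^{[\sigma_i]},\qquad
Y_t=K\big(\one\{m_t=\pi_f(s_t)\}-\one\{m_t=\pi_{f'}(s_t)\}\big),\qquad
Z^{f,f'}=Y+K\sum_{j=2}^HZ^{(j)}.
\]

\paragraph{Selecting a router.}
With $\widehat\E$ the average over the log, \ours{} returns $\pi_{\hat f}$, where
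\begin{equation}\label{eq:est}
\hat f\in\arg\min_{f\in\F}\ \max_{f'\in\F}\ \widehat\E\sum_{t=1}^HZ_t^{f,f'}\Delta_t(f).
\end{equation}

\subsection{Why identity-informed tests work}

\begin{proposition}[A value gap is detected or changes sign]\label{prop:seg}
Under Assumption~\ref{as:cov}, every segment satisfies $|Z^{[\sigma]}_t|\le HR$ and
\[
\E|G_\sigma|\le\E\sum_tZ_t^{[\sigma]}D_t+R\,\E\big[|G_\tau|\one\{G_\tau G_\sigma<0\}\big].
\]
\end{proposition}

\paragraph{Interpretation.}
Two candidates agree once the episode is over. If their gap fades under the logger without showing a Bellman error, they must attribute the fading to the choice of model. The clock $A_t$ adds up this claimed effect, and the terms $h_t\xi_t$ measure the actual effect. Proposition~\ref{prop:attr} caps the latter at $B$. The factor $R$ paid at a sign change does not depend on $H$.

\begin{theorem}[Learning from correct specification and coverage]\label{thm:upper}
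Suppose Assumptions~\ref{as:cov} and~\ref{as:real} hold and $\F$ has crossing number at most $J$. If
\[
n\ge H^6\,C^{12K^2(J+1)}\,\varepsilon^{-2}\ln(2|\F|^2/\delta),
\]
then \ours{} returns an $\varepsilon$-optimal router with probability at least $1-\delta$.
\end{theorem}

When $J$ is large, it is better to ignore the candidate values and compare their greedy routers directly.

\begin{theorem}[Learning from coverage alone]\label{thm:trunc}
Suppose Assumption~\ref{as:cov} holds, and let $\Pi$ be a finite class of deterministic routers. Put $d=\lceil\max\{2eK^2\ln C,\log_2(4K/\varepsilon)\}\rceil$. From $128K^2(HK)^{2d}\varepsilon^{-2}\ln(2|\Pi|/\delta)$ logged trajectories one can find, with probability at least $1-\delta$, a router within $\varepsilon$ of the best in $\Pi$.
\end{theorem}

\paragraph{Interpretation.}
Taking $\Pi=\{\pi_f:f\in\F\}$ gives a quasi-polynomial bound for every $J$. Both estimators read a transcript only through $\F$. Suppose the dynamics, rewards and $\F$ depend on responses only through some summary, such as their meaning. Then both theorems apply with $C$ computed for the summaries, even if the summary map is unknown. Stylistic differences that such a summary discards do not count against coverage.

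\section{Lower Bounds}

In this section $K\ge3$, and the only reward is a final outcome $y\in\{\pm1\}$ shown in the last response. The class is $\F=\{f_+,f_-\}$. One unknown bit $\theta$ determines both the optimal pre-call value and the optimal response-informed value. A learner \emph{succeeds} on a family if, in every environment of the family, it returns a $1/50$-optimal router with probability at least $2/3$.

\subsection{Each crossing costs a power of the coverage coefficient}

\begin{theorem}[Cost of crossings]\label{thm:lower}
Let $k\ge500$ and $J\ge2$ be integers with $Jk\le e^{k/80}$, and let $H\ge2+K(J^2k^2e^J)^{1000}$. There is a family of environments satisfying Assumptions~\ref{as:cov} and~\ref{as:real}, with $C=K^{k+4}$, $|\F|=2$ and crossing number at most $J$, on which every successful learner needs at least $e^{Jk/160}/13$ logged trajectories.
\end{theorem}

The reward that reveals $\theta$ is earned by choosing a particular model on $k$ hidden turns. Conversations with few such turns cancel its low-order correlations with the route. These conversations must outlast the others while obeying the same Bellman equation, and sign changes of the value let them do so. The cancellation is a form of moment matching \citep{wuyang}, carried out here by a causal, identity-blind process.

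\begin{corollary}[Minimax sample complexity]\label{cor:main}
Fix $K\ge3$. There are constants $c,c'>0$ such that the following holds for all large $H$, all $J\ge2$ and $(\ln H)^{c'}\le C\le\exp(H^c)$. Let $N$ be the number of logged trajectories needed to succeed under Assumptions~\ref{as:cov} and~\ref{as:real}, in the worst case over two-element classes with crossing number at most $J$. Then
\[
C^{\,c\min\{J,\ln H\}}\le N\le H^6\,C^{\,c'\min\{J,\ln H\}}.
\]
For larger classes the upper bound gains a factor $O(\log|\F|)$.
\end{corollary}

\paragraph{Interpretation.}
With no restriction on crossings, $N=H^{\Theta(\log C)}$. Correctly specified value heads then improve on Theorem~\ref{thm:trunc} by at most a constant in the exponent, whatever auxiliary loss is used to train them. With $J=o(\log H)$, the exponent of $C$ drops from order $\log H$ to order $J$.

\subsection{Why earlier identities matter}

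A \emph{transition learner} observes tuples $(s_t,m_t,o_t,r_t)$, each from a fresh logged episode, at turns of its choice. It sees all earlier responses but no earlier identities.

\begin{theorem}[Transition replay is exponentially slower]\label{thm:replay}
For every $H\ge3$ there is a family satisfying Assumptions~\ref{as:cov} and~\ref{as:real}, with $C=H^{O(\log K)}$, $|\F|=2$ and crossing number zero, on which every successful transition learner needs at least $2^H/25$ samples.
\end{theorem}

\paragraph{Interpretation.}
For fixed $K$, Theorem~\ref{thm:upper} solves this family with polynomially many trajectories. In contrast, the laws of a single transition for the two values of $\theta$ are exponentially close. This limits any objective that is an expectation over such transitions, including the Bellman stage of RIVET with its response head. RIVET's Monte Carlo stage lies outside Theorem~\ref{thm:replay}, but Theorem~\ref{thm:lower} applies to its entire offline training.

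\section{Conclusion}

In identity-blind routing, the cost of learning from logs is governed by how often candidate values cross. It is polynomial for a bounded number of crossings and quasi-polynomial in general. Logs should retain the full route, even though the router never reads it. Our results are statistical: Equation~\ref{eq:est} enumerates pairs of candidates, and the exponents are not optimized. The upper bounds assume that all routers are covered. The lower bounds do not treat two uniformly logged models or online adaptation.

\appendix
\section{Theoretical Analysis: Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:attr}}

Given the task, the joint probability of a route and its responses is $K^{-t}\prod_{j\le t}p_{m_j}(o_j\mid s_j)$. The states contain no identities, so this factors over $j$. This proves the first claim.

Fix a reachable transcript, and let $x_t=\max_mw_t(m)-1\in[0,K-1]$. Some router picks a maximizing model at each prefix of this transcript, so $\prod_t(1+x_t)\le C$. Since $x\le K\ln(1+x)$ on $[0,K-1]$, we get $\sum_tx_t\le B$. Finally, $\sum_m(w_t(m)-1)=0$ gives $|w_t(m)-1|\le(K-1)x_t$. \qed

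\subsection{Proof of Proposition~\ref{prop:seg}}

Empty segments contribute nothing. The sign $\varsigma$ is known at time $\sigma$, so we may replace $(g,G,D)$ by $(\varsigma g,\varsigma G,\varsigma D)$ and assume $G_\sigma>0$.

\emph{Size.} Write $\lambda_t=c_t(1+b_t\xi_t)$. For $b\in[0,1]$ we have $1/(1+b)\le1-b+b^2\le1$. Hence
\[
0\le h_t\le\min\{1,c_t\},\qquad c_t\le1+b_t,\qquad 0\le\lambda_t\le e^{Kb_t}.
\]
Solving Equation~\ref{eq:rec} gives, with indices in $[\sigma,t)$,
\begin{equation}\label{eq:closed}
X_t=\sum_jh_j\xi_j\prod_{i\ne j}\lambda_i+(1-A_t)\prod_i\lambda_i .
\end{equation}
As $A_\tau\le B+2$, each product is at most $e^{K(B+2)}$. Thus $|X_t|\le(HK+B+1)e^{K(B+2)}\le HR$. Here we used $2K(B+1)e^{K(B+2)}\le C^{4K^2}$, which holds for $C,K\ge2$.

\emph{Telescoping.} Condition on $s_t$ and $m_1,\dots,m_{t-1}$, with $\sigma\le t<\tau$, and write $\E_m$ for the average over the uniform choice $m_t$. With $g=g(s_t,m_t)$,
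\[
\E_m[g]=(1-\beta_t)M_t,\qquad \E_m[\xi_tg]=\beta_tM_t .
\]
Whether $\beta_t\le1$ or $\beta_t>1$, we have $1-\beta_t+b_t\beta_t=1-b_t+b_t^2$. Therefore $\E_m[\lambda_tg]=G_t$ and $\E_m[h_t\xi_tg]=b_tG_t$. Equation~\ref{eq:rec} now yields $\E_m[X_{t+1}g]=X_tG_t$, and so
\begin{equation}\label{eq:tel}
\E\sum_{\sigma\le t<\tau}X_{t+1}D_t=\E\sum_{\sigma\le t<\tau}(X_tG_t-X_{t+1}G_{t+1})=\E G_\sigma-\E[X_\tau G_\tau].
\end{equation}

\emph{The last term.} Condition on the complete transcript. This fixes $\sigma$, $\tau$ and all of $G_t,\pi_t,b_t,c_t,h_t,A_t$. By Proposition~\ref{prop:attr}, the $\xi_t$ are then independent, with means $\bar\xi_t=w_t(\pi_t)-1$. Put $\bar\lambda_t=c_t(1+b_t\bar\xi_t)\ge0$. Equation~\ref{eq:closed} is multilinear in the $\xi_t$, so
\[
\bar X:=\E[X_\tau\mid s_{H+1}]=\sum_jh_j\bar\xi_j\prod_{i\ne j}\bar\lambda_i+(1-A_\tau)\prod_i\bar\lambda_i .
\]
If $\bar\xi_j>0$, then $h_j\le c_j\le\bar\lambda_j$. The positive $\bar\xi_j$ sum to at most $B$. Hence
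\[
\bar X\le(B+1-A_\tau)\prod_i\bar\lambda_i .
\]
When $G_\tau>0$, the segment ended because $A_\tau\ge B+1$, and so $\bar XG_\tau\le0$. In every case $|\bar X|\le(KB+B+1)e^{K(B+2)}\le R$. Thus $\E[X_\tau G_\tau]\le R\,\E[|G_\tau|\one\{G_\tau<0\}]$, and Equation~\ref{eq:tel} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Proposition~\ref{prop:seg} gives $\E|G_{\sigma_i}|\le\E\sum_tZ_t^{[\sigma_i]}D_t+R\,\E|G_{\sigma_{i+1}}|$. We have $G_{\sigma_{J+1}}=0$, since otherwise $G$ would change sign $J+1$ times. Iterating,
\begin{equation}\label{eq:gap}
\E|G_j|\le\E\sum_tZ_t^{(j)}D_t .
\end{equation}
The segments in a chain are disjoint, so $|Z^{(j)}_t|\le HR^{J+1}$ and $|Z_t^{f,f'}|\le KH^2R^{J+1}$.

Let $\mathcal L(f,f')=\E\sum_tZ_t^{f,f'}\Delta_t(f)$, and take $f'=Q^\star$ with greedy router $\pi^\star$. Because $\pi_f$ is greedy for $f$,
\[
0\le V^\star(s)-Q^\star(s,\pi_f(s))\le g(s,\pi_f(s))-g(s,\pi^\star(s)).
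\]
We telescope the Bellman equation, then apply coverage, and then Equation~\ref{eq:gap}:
\begin{align*}
V(\pi^\star)-V(\pi_f)&=\E_{\pi_f}\sum_t\big[V^\star(s_t)-Q^\star(s_t,\pi_f(s_t))\big]
\le C\,\E\sum_tY_t\,g(s_t,m_t)\\
&\le C\,\E\sum_t\big(Y_tD_t+K|G_{t+1}|\big)\le C\,\E\sum_tZ_t^{f,Q^\star}D_t=C\,\mathcal L(f,Q^\star).
\end{align*}
Since $|\Delta_t|\le3$, Hoeffding's inequality shows that, with probability at least $1-\delta$, all $|\F|^2$ empirical losses are within
\[
\zeta=3KH^3R^{J+1}\sqrt{2\ln(2|\F|^2/\delta)/n}
\]
of their means. Also $\mathcal L(Q^\star,f')=0$ for every $f'$. Hence $\mathcal L(\hat f,Q^\star)\le2\zeta$, and the suboptimality is at most $2C\zeta$. This is at most $\varepsilon$ for the stated $n$, because $72K^2C^2R^{2J+2}\le R^{3J+3}$. \qed

\subsection{Proof of Theorem~\ref{thm:trunc}}

For $\pi\in\Pi$, put $\xi_t=K\one\{m_t=\pi(s_t)\}-1$ and $\xi_A=\prod_{j\in A}\xi_j$. Estimate $V(\pi)$ by the average over the log of
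\[
\sum_tr_t(1+\xi_t)\sum_{A\subseteq[t-1],\,|A|\le d}\xi_A .
\]
Without the restriction $|A|\le d$, this is the unbiased importance sampling estimator. Given $s_t$, the factor $r_t(1+\xi_t)$ is independent of the earlier identities. By Proposition~\ref{prop:attr}, the omitted $\xi_A$ have conditional means of total absolute value at most
\[
\sum_{j>d}(KB)^j/j!\le\sum_{j>d}(eKB/j)^j\le2^{-d}.
\]
The bias is therefore at most $K2^{-d}\le\varepsilon/4$. The contribution of one trajectory is at most $2K(HK)^d$ in absolute value. By Hoeffding's inequality, with probability at least $1-\delta$ every estimate is within $\varepsilon/2$ of its target. Return the router with the largest estimate. \qed

\subsection{A common frame for the lower bounds}\label{app:frame}

Let $L=H-2$ and $\theta\in\{\pm1\}$. There is one task. On the first turn, model 1 responds with a uniform index $i\in[I]$, and every other model ends the episode with a fair outcome $y$. The remaining turns are \emph{rounds} $1,\dots,L+1$.

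A round either ends the episode with a public outcome $y$, or produces one of at most five \emph{events}, which we identify with elements of $\mathbb Z_5$. Some events are called \emph{flips}. The response in round $t$ shows whether the event is a flip. It also shows the sum of the event and a key $\kappa(i,t)\in\mathbb Z_5$. For fixed keys, the transcript determines the \emph{word} $\omega$ of past events. Any law that depends on $\omega$ and the current model therefore defines an identity-blind environment. The family is indexed by $\theta$ and the keys.

Let $\sg(\omega)=(-1)^{\text{number of flips}}$. Each construction supplies constants $1/20\le v_1\le\dots\le v_{L+1}=1/10$ such that
\begin{equation}\label{eq:value}
V^\star=\theta\sg(\omega)\,v_t\quad\text{at the start of round }t.
\end{equation}
Moreover, $Q^\star$ will be a function $f_\theta$ that does not depend on the keys. To \emph{cash out} in round $t$ means that every model ends the episode with $\E y=\theta\sg(\omega)v_t$. Round $L+1$ always cashes out.

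On the first turn, model 1 has value $\theta v_1$ and the others have value $0$. A $1/50$-optimal router thus chooses model 1 with probability above $1/2$ exactly when $\theta=1$.

Draw the keys independently and uniformly. Except with probability $n^2/I$, no index occurs twice in $n$ samples. When none does, the encrypted events are independent uniform noise. Call the remaining data \emph{public}: the observed models, the flip times, the ending time and $y$. If the two laws of the public data in one sample are within total variation $\alpha$, success requires $n\alpha+2n^2/I\ge1/3$. We may choose $I$ arbitrarily large, so it suffices to bound $\alpha$.

\begin{remark}[Fixed-model logs]
The logs of \citet{rivet} also contain fixed-model episodes. To cover these, attach a fresh public uniform label $z\in\mathbb Z_K$ to the task and to each response, and let model $m$ play the role of model $m+z$ on the next turn. Fixed-model and random logging then both produce independent uniform roles, so both lower bounds persist.
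\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
d=\lfloor k/500\rfloor,\qquad \gamma=e^{-k/40},\qquad T=Jk,\qquad \rho=T/L .
\]
The hypotheses give $\gamma,\rho\le1/100$ and $\gamma T\le e^{-k/80}\le1/4$.

\paragraph{Dynamics.}
The events are \emph{stay}, \emph{pass}, and three flips called \emph{soft}$_+$, \emph{soft}$_-$ and \emph{hard}. A word with $J$ flips is cashed out in the next round, so from now on words have fewer than $J$ flips. Let $P(\omega)$ be the set of pass times. Define
\[
a(\omega)=\begin{cases}2\rho&\text{if $\omega$ contains a hard flip},\\ \rho\min\{2,\ 1.1+|P(\omega)|/(10d)\}&\text{otherwise},\end{cases}
\qquad \ell(\omega)=2\rho-a(\omega).
\]
A word is \emph{full} if it has $k$ passes. It is \emph{spare} if it has at most $d$ passes and no hard flip. Put $u(\omega)=\gamma-1$ for full words. For spare words we choose $u(\omega)\in[-\gamma/2,\gamma/2]$ below. For all other words put $u(\omega)=0$. In rounds $t\le L$ the probabilities are as follows.
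\begin{center}
\begin{tabular}{lcc}
\toprule
&Model 1&Other models\\
\midrule
stay&$1-a-\gamma\ell/2$&$1-a-\gamma\ell/2$\\
soft$_\pm$&$\gamma\ell/4$&$(1\pm\gamma)\gamma\ell/4$\\
pass&$a(1-\gamma+u)$&$0$\\
hard&$0$&$(1-\gamma)\ell$\\
end&$a(\gamma-u)$&$a-(1-\gamma)\ell$\\
\bottomrule
\end{tabular}
\end{center}
Full words have $a=2\rho$ and cannot pass again. No flip follows a hard flip.

A stay has $\max_mw_t(m)=1$, and a soft flip has $\max_mw_t(m)\le1/(1-\gamma)$. The first turn, the at most $k$ passes, the hard flip and the ending each contribute a ratio of at most $K$. So Assumption~\ref{as:cov} holds with $K^{k+3}(1-\gamma)^{-J}\le K^{k+4}$.

\paragraph{Values.}
Let $v_t=(1-2\rho\gamma)v_{t+1}$, so that $v_1\ge(1-2\gamma T)/10\ge1/20$. When round $t\le L$ ends the episode according to the table, give $y$ the mean
\[
-\theta\sg(\omega)\,v_{t+1}\frac{u}{\gamma-u}\quad\text{under model 1},\qquad
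-\frac{2\rho\,v_{t+1}}{a-(1-\gamma)\ell}\quad\text{under other models}.
\]
Both lie in $[-1,1]$, because $|u|\le\gamma-u$ and $a-\ell\ge0.2\rho$.

Count an ending as multiplying $\sg$ by zero. The expected multiplier of $\sg$ in one round is then $1-2\rho\gamma+au$ under model 1, and $1-2\rho$ otherwise. If Equation~\ref{eq:value} holds in round $t+1$, adding the terminal reward gives
\[
Q^\star(\omega,1)=\theta\sg(\omega)v_t,\qquad
Q^\star(\omega,m)=v_{t+1}\big[\theta\sg(\omega)(1-2\rho)-2\rho\big]\quad(m\ne1).
\]
The first exceeds the second by $2\rho v_{t+1}[1+\theta\sg(\omega)(1-\gamma)]>0$. Backward induction proves Equation~\ref{eq:value}, and $Q^\star$ does not depend on the keys. The gap $V_{f_+}-V_{f_-}$ changes sign only at flips, so the crossing number is at most $J$.

\paragraph{Cancelling low-order correlations.}
Index the models by rounds, and put $\xi_j=K\one\{m_j=1\}-1$ and $\xi_A=\prod_{j\in A}\xi_j$. Given that round 1 is reached and given the route $m$, the probability of a word is $W(\omega)\chi_\omega(m)$. Both factors are products over rounds:
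\begin{center}
\begin{tabular}{lcccc}
\toprule
&stay&pass&soft$_\pm$&hard\\
\midrule
factor of $W$&$1-a-\gamma\ell/2$&$a(1-\gamma+u)/K$&$\gamma\ell/4$&$(1-\gamma)\ell$\\
factor of $\chi$&$1$&$1+\xi_j$&$1\pm\gamma\one\{m_j\ne1\}$&$\one\{m_j\ne1\}$\\
\bottomrule
\end{tabular}
\end{center}
Let $\chi^{\rm flip}_\omega$ be the product of the flip factors, so that $\chi_\omega=\chi_\omega^{\rm flip}\sum_{A\subseteq P(\omega)}\xi_A$.

Take a full word $\omega$ with $W(\omega)>0$. Expand $\xi_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\prod_{j\in S}(1+\xi_j)$. If $\omega$ has a hard flip, write its factor as the difference of the two soft factors divided by $2\gamma$. This gives
\begin{equation}\label{eq:expand}
\chi^{\rm flip}_\omega\sum_{A\subseteq P(\omega),\,|A|\le d}\xi_A=\sum_{\omega'\text{ spare}}c(\omega,\omega')\,\chi_{\omega'},\qquad
|c(\omega,\omega')|\le\frac{(ek/d)^d}{\gamma}\le\frac{e^{0.015k}}\gamma .
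\end{equation}
Each $\omega'$ that occurs arises from $\omega$ by turning passes into stays and making the hard flip, if any, soft. In particular, it has the same length and flip times. For a spare word, define
\begin{equation}\label{eq:u}
u(\omega')=\frac{2\rho(1-\gamma)}{a(\omega')W(\omega')}\sum_{\omega\text{ full}}c(\omega,\omega')W(\omega).
\end{equation}
The right side involves $u$ only on shorter words, so this is a recursion on length. It does not involve $\theta$.

\begin{lemma}\label{lem:u}
Every spare word has $W(\omega')>0$ and $|u(\omega')|\le\gamma/2$.
\end{lemma}

\begin{proof}
Assume the claim for shorter words. Prefixes of $\omega'$ are spare and have $a\le1.2\rho$, so every factor of $W(\omega')$ is positive.

A full word $\omega$ contributing to Equation~\ref{eq:u} is specified by two choices. The first is the set of $k-|P(\omega')|\ge k-d$ stays of $\omega'$ that become \emph{extra} passes. The second is whether the last flip becomes hard. In each round, let $a$ and $a'$ be the rates of the two prefixes. Then $a\ge a'$, and after $i$ extra passes
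\[
a-a'\ge0.8\rho\min\{1,i/(8d)\}.
\]
The factors of $W(\omega)/W(\omega')$ are therefore bounded as follows.
\begin{itemize}
\item A common pass contributes at most $2/(1.1(1-1.5\gamma))\le2$. There are at most $d$ of these.
\item A common soft flip contributes at most $1$. A flip made hard contributes at most $4/\gamma$.
\item An extra pass contributes at most $(2\rho/3)/(1-2\rho)\le0.681\rho$, because $K\ge3$.
\item A common stay contributes at most $1-(1-\gamma/2)(a-a')\le1$.
\end{itemize}
Summing over the position of the first extra pass gives a factor of at most $\rho L=T$. For $i\ge1$, the position of extra pass $i+1$ is determined by the number of common stays since extra pass $i$. Summing this geometric series, and including the new pass, gives a factor of at most
\[
\frac{0.681\rho}{(1-\gamma/2)\,0.8\rho\min\{1,i/(8d)\}}\le0.86\max\{1,8d/i\}.
\]
Since $\prod_{i\le8d}(8d/i)\le e^{8d}$ and $T\le1/\gamma$,
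\[
\sum_{\omega:\,c(\omega,\omega')\ne0}\frac{W(\omega)}{W(\omega')}\le(1+4/\gamma)\,2^d\,T\,e^{8d}\,0.86^{\,k-d-1}\le6\gamma^{-2}e^{10d-0.15k}\le6\gamma^{-2}e^{-0.13k}.
\]
Equations~\ref{eq:expand} and~\ref{eq:u} now give $|u(\omega')|\le12\gamma^{-3}e^{-0.115k}=12\gamma e^{-0.015k}\le\gamma/2$.
\end{proof}

\paragraph{Distance between the public laws.}
The bit $\theta$ affects only the outcome $y$, and only at a cash-out or at an ending under model 1.

\emph{Cash-outs.} In each round, a pass, hard flip or ending occurs with total probability $a\ge\rho$. A word of length $L$ contains at most $k+1$ passes and hard flips. Weighting each of them by $1/2$ shows that round $L+1$ is reached with probability at most
\[
2^{k+1}(1-\rho/2)^L\le2e^{-Jk/7}.
\]
Reaching $J$ flips requires $J-1$ soft flips. This has probability at most $(\gamma T)^{J-1}\le e^{-Jk/160}$.

\emph{Endings under model 1.} Fix a round $t$ and a set of flip times. Their contribution to the total variation is at most
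\[
\E_m\Big|\sum_\omega W(\omega)a(\omega)u(\omega)\chi_\omega(m)\Big| ,
\]
where $m$ is a uniform route and the sum is over words of length $t-1$ with those flip times. By Equations~\ref{eq:expand} and~\ref{eq:u}, this sum equals
\[
-2\rho(1-\gamma)\sum_{\omega\text{ full}}W(\omega)\,\chi_\omega^{\rm flip}\sum_{A\subseteq P(\omega),\,|A|>d}\xi_A .
\]
Group the full words by their \emph{pattern} $\phi$, the times and types of their flips. Let $W_\phi$ be the product of $\gamma\rho/4$ for each soft flip and $\rho$ for a hard flip. Then
\[
W(\omega)\le W_\phi\rho^k,\qquad 0\le\chi_\omega^{\rm flip}\le(1+\gamma)^J\le2,\qquad \sum_\phi W_\phi\le(1+\gamma\rho/2)^L(1+T)\le3T,
\]
where the last sum runs over all flip times as well. Within a pattern, $\chi^{\rm flip}_\omega$ is a common factor and a word is determined by its passes. After removing that factor and $-2\rho(1-\gamma)$, the coefficient of $\xi_A$ with $|A|=j$ is at most $W_\phi\rho^kL^{k-j}$. Under a uniform route the $\xi_A$ are orthogonal, with $\E\xi_A^2\le K^j$. The polynomial of a pattern therefore has squared $L^2$ norm at most
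\[
\sum_{j>d}L^jK^j\big(W_\phi\rho^kL^{k-j}\big)^2=W_\phi^2T^{2k}\sum_{j>d}(K/L)^j\le2W_\phi^2T^{2k}(K/L)^{k/500}.
\]
Sum the square roots over patterns and over the $L$ rounds. The total contribution is at most
\[
2T\cdot2\cdot3T\cdot\sqrt2\,T^k(K/L)^{k/1000}\le17\,T^{2-k}e^{-Jk}\le e^{-Jk},
\]
because $L\ge K(T^2e^J)^{1000}$.

Altogether $\alpha\le4e^{-Jk/160}$. If $n<e^{Jk/160}/13$, then $n\alpha<4/13<1/3$, and Appendix~\ref{app:frame} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

For the upper bound, take the better of Theorems~\ref{thm:upper} and~\ref{thm:trunc}, and use $H^{\ln C}=C^{\ln H}$.

For the lower bound, apply Theorem~\ref{thm:lower} with $k=\lfloor\log_KC\rfloor-4$, and with $J'=\min\{J,\lfloor10^{-4}\ln H\rfloor\}$ in place of $J$. For large $H$ and $c'$, we have $k\ge500$, $J'\ge2$ and $J'k\le e^{k/80}$. For $c\le10^{-4}$, we also have $(J'^2k^2e^{J'})^{1000}\le e^{2000J'}k^{2000}\le H^{2/5}$. So the hypotheses hold for large $H$, and the resulting bound has the stated form. \qed

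\subsection{Proof of Theorem~\ref{thm:replay}}

Use the frame of Appendix~\ref{app:frame}, with stay and pass as the only events. Let $k=\lceil\log_{3/2}(4H)\rceil$ and $\gamma=(2/3)^k$.

A word with no passes stays with probability $1/2$, whichever model is called, and otherwise faces a \emph{trial}. A word with at least one pass always faces a trial. In a trial, model 1 passes with probability $1-\gamma$ if the word has fewer than $k$ passes. In all other cases the trial ends the episode. Only the first turn, the passes and the ending depend on the model. So coverage holds with $C=K^{k+2}=H^{O(\log K)}$.

Given that round 1 is reached, let $n_j(t)$ be the probability of starting round $t$ with $j$ passes. Then $n_0(t)=2^{1-t}$, and for $1\le j<t$,
\[
n_j(t)\le\tfrac12\,3^{-j}n_0(t-j)=\tfrac12(2/3)^jn_0(t).
\]
Let $\eta(\omega,m)$ be the probability of ending. Let $\bar\eta_t(m)$ be its mean under $\mu$, given that round $t$ is reached. We have $\eta(\omega,1)\ge\gamma/2$ and $\bar\eta_t(1)\le\gamma+n_k(t)/n_0(t)\le2\gamma$. For $m\ne1$, $\eta(\omega,m)\in\{1/2,1\}$.

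Put $v_t=(1-\bar\eta_t(1))v_{t+1}$, so that $v_1\ge(1-2\gamma L)/10\ge1/20$. At an ending in round $t\le L$, give $y$ the mean
\[
v_{t+1}\,\frac{\theta\,(\eta(\omega,m)-\bar\eta_t(m))-\one\{m\ne1\}}{\eta(\omega,m)}\in[-1,1].
\]
Backward induction gives $Q^\star(\omega,m)=v_{t+1}[\theta(1-\bar\eta_t(m))-\one\{m\ne1\}]$, which is maximized by model 1. Thus Equation~\ref{eq:value} holds, and the crossing number is zero.

Given only that round $t\le L$ is reached and model $m$ is called, the $\theta$-dependent part of the outcome law is proportional to $\E[\eta(\omega,m)-\bar\eta_t(m)]=0$. Averaging over $m$ shows the same for endings that are recorded in a later transcript. The public law of one transition can therefore depend on $\theta$ only through round $L+1$. That round is reached with probability at most $2n_0(L+1)=2^{3-H}$, so $\alpha\le2^{3-H}$ for every choice of turn. If $n<2^H/25$, then $n\alpha<8/25<1/3$, and Appendix~\ref{app:frame} completes the proof. \qed

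\end{document}
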